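\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Exam}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hPsi}{\widehat{\Psi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Convex Ordering for the Spectra of Principal Submatrices
and the Bias of the Markov--Krein Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
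Rotate a fixed real diagonal matrix by a Haar orthogonal, unitary or symplectic matrix, and take the expected ordered eigenvalues of a principal submatrix. We prove, for all sizes and all spectra, that the real case majorizes the complex case, which majorizes the quaternionic case, which majorizes the zeros of the corresponding derivative of the characteristic polynomial. In the $\beta$-corners process, the comparison with these zeros holds for every $\beta>0$, and the comparison between $\beta\le\beta'$ holds whenever $\beta'\ge2$. If only one row and column are removed, this restriction is unnecessary. In that case we find an exact formula for the difference between the expected Rayleigh measure and its Markov--Krein approximation. It shows that the bias of every convex linear statistic of the submatrix is a completely monotone function of $\beta$. The proofs rest on an M-matrix hidden in the Dixon--Anderson density.
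\end{abstract}

\section{Introduction}
The Markov--Krein correspondence
\begin{equation}\label{eq:MK}
\int_\R\frac{d\m(x)}{z-x}=\exp\left[-\int_\R\log(z-x)\,d\tau(x)\right],\qquad z\in\C\setminus\R,
\end{equation}
attaches to a compactly supported probability measure $\m$ its Rayleigh measure $\tau$, which in general is only a Schwartz distribution \cite{Kerov}. In random matrix theory, $\tau$ describes what the spectrum loses when a row and a column are deleted. Laws of large numbers of this type were proved by Bufetov \cite{Bufetov} for Wigner and Wishart matrices, and by Fujie and Hasebe \cite{FH} for unitarily invariant matrices. For fluctuations see \cite{ES,GZ}.

In this paper we ask on which side of the Markov--Krein approximation a matrix of finite size lies, and how the answer depends on the symmetry class. Fix $N\ge2$ and real numbers $\lambda_1\le\dots\le\lambda_N$, and set
\[
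p(z)=\prod_{i=1}^N(z-\lambda_i),\qquad \m_N=\frac1N\sum_{i=1}^N\delta_{\lambda_i}.
\]
Let $X_N=U_N\diag(\lambda_1,\dots,\lambda_N)U_N^*$, where $U_N$ is Haar distributed on the orthogonal ($\beta=1$), unitary ($\beta=2$) or compact symplectic ($\beta=4$) group. Invariant matrices with random eigenvalues reduce to this case by conditioning. For $1\le k\le N-1$, let $\lambda^{(k)}\in\R^k$ be the vector of eigenvalues of the upper left $k\times k$ submatrix, in increasing order. Its law is defined for every $\beta>0$ by the $\beta$-corners process (Section \ref{sec:corners}), and $\E_\beta$ denotes the corresponding expectation. Let $\eta^{(k)}\in\R^k$ be the vector of zeros of $(d/dz)^{N-k}p$, in increasing order.

For $k=N-1$ we simply write $\tilde\lambda$ and $\eta$. The Cauchy transform of $\m_N$ is $p'/(Np)$, so the second of the two measures
\[
\htau_N=\sum_{i=1}^N\delta_{\lambda_i}-\sum_{j=1}^{N-1}\delta_{\tilde\lambda_j},\qquad
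\tau_N=\sum_{i=1}^N\delta_{\lambda_i}-\sum_{j=1}^{N-1}\delta_{\eta_j}
\]
is the Rayleigh measure of $\m_N$. Fujie and Hasebe show for $\beta=2$, under moment assumptions, that $\htau_N$ and $\tau_N$ have close moments as $N\to\infty$. For fixed $N$, Gorin and Marcus \cite{GM} show that the expected characteristic polynomial of the $k\times k$ submatrix has the zeros $\eta^{(k)}$ for every $\beta$, and that $\lambda^{(k)}\to\eta^{(k)}$ as $\beta\to\infty$, with Gaussian fluctuations. Our main result is an exact inequality behind these approximations.

Let $\Sigma_r(y)$ be the sum of the $r$ largest coordinates of $y\in\R^k$. Recall that $x$ majorizes $y$, written $x\succ y$, if $\Sigma_r(x)\ge\Sigma_r(y)$ for $1\le r\le k$, with equality for $r=k$.

\begin{Thm}\label{main}
Let $1\le k\le N-1$, and let $\Phi\colon\R^k\to\R$ be of one of the forms
\begin{equation}\label{eq:test}
\Phi(y)=\sum_{j=1}^kf(y_j)\qquad\text{or}\qquad\Phi(y)=h(\Sigma_r(y)),
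\end{equation}
where $f\colon\R\to\R$ is convex, $h\colon\R\to\R$ is convex and nondecreasing, and $1\le r\le k$. Then
\begin{equation}\label{eq:lower}
\E_\beta[\Phi(\lambda^{(k)})]\ge\Phi(\eta^{(k)})\quad\text{and}\quad
\E_\beta[\lambda^{(k)}]\succ\eta^{(k)},\qquad\beta>0.
\end{equation}
Moreover, let $0<\beta\le\beta'$ and assume that $k=N-1$ or $\beta'\ge2$. Then
\begin{equation}\label{eq:compare}
\E_\beta[\Phi(\lambda^{(k)})]\ge\E_{\beta'}[\Phi(\lambda^{(k)})]\quad\text{and}\quad
\E_\beta[\lambda^{(k)}]\succ\E_{\beta'}[\lambda^{(k)}].
\end{equation}
In particular, for every $k$,
\[
\E_1[\lambda^{(k)}]\succ\E_2[\lambda^{(k)}]\succ\E_4[\lambda^{(k)}]\succ\eta^{(k)}.
\]
\end{Thm}

\begin{Rem}
\begin{enumerate}[\rm(i)]
\item The closest earlier result known to us concerns $k=1$. The submatrix is then the mean of a Dirichlet process, and \eqref{eq:compare} was proved for all $\beta\le\beta'$ by Letac and Piccioni \cite{LP}. For $2\le k\le N-2$ and $\beta<\beta'<2$, we do not know whether \eqref{eq:compare} holds. Comparisons in $\beta$ of another kind, namely stochastic domination of suitably scaled largest eigenvalues, are known for the Tracy--Widom laws \cite{Pedreira} and for the Hermite and Laguerre ensembles \cite{Baslingker}.

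\item For $k=N-1$, letting $\beta\to0$ in \eqref{eq:lower} gives $\frac1N\sum_if(\lambda_i)\ge\frac1{N-1}\sum_jf(\eta_j)$. This is the real case of the de Bruijn--Springer inequality; see \cite{Malamud,Pereira}.

\item The bound \eqref{eq:lower} is not Jensen's inequality for the characteristic polynomial: the largest zero of $z^2-s$ is concave in $s>0$. In fact the order can be reversed for sums of matrices. If $A=\diag(1,-1)$, then $A+UAU^*$ has the eigenvalues $\pm2|U_{11}|$ and the expected characteristic polynomial $z^2-2$. Its expected largest eigenvalue is $4/\pi$ for $\beta=1$ and $4/3$ for $\beta=2$, and $4/\pi<4/3<\sqrt2$.
\end{enumerate}
\end{Rem}

The proof starts from the case $k=N-1$, in which the bias
\begin{equation}\label{eq:bias}
B_f(\beta):=\int_\R f\,d\tau_N-\E_\beta\left[\int_\R f\,d\htau_N\right]
=\sum_{j=1}^{N-1}\bigl(\E_\beta[f(\tilde\lambda_j)]-f(\eta_j)\bigr)
\end{equation}
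can be computed. When the $\lambda_i$ are distinct, let $I_j=(\lambda_j,\lambda_{j+1})$ and define, for $1\le j,a\le N-1$,
\begin{equation}\label{eq:F}
g_j(y)=\left|\frac{p(y)}{p(\eta_j)}\right|^{\beta/2}1_{I_j}(y),\qquad
F_{ja}=\int_\R\frac{\delta_{ja}-g_j(y)}{(y-\eta_a)^2}\,dy.
\end{equation}
If $f$ is convex, then $f_a(y)=(f(y)-f(\eta_a))/(y-\eta_a)$ is nondecreasing, so its Stieltjes measure $df_a$ is nonnegative.

\begin{Thm}\label{main2}
Let $f\colon\R\to\R$ be convex. If the $\lambda_i$ are distinct, then for every $\beta>0$ the matrix $F$ is invertible, $F^{-1}$ has nonnegative entries, and
\begin{equation}\label{eq:formula}
B_f(\beta)=\sum_{j,a=1}^{N-1}(F^{-1})_{aj}\int_{I_j}g_j\,df_a .
\end{equation}
Whether or not the $\lambda_i$ are distinct, $B_f$ is completely monotone:
\[
(-1)^\ell\frac{d^\ell}{d\beta^\ell}B_f(\beta)\ge0,\qquad\beta>0,\quad\ell=0,1,2,\dots
\]
In particular, each partial sum $\sum_{j\ge i}(\E_\beta[\tilde\lambda_j]-\eta_j)$ is completely monotone in $\beta$.
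\end{Thm}

Knowing the sign of the bias also gives its size. For $\beta=2$ and polynomial $f$, the estimate $O(1/N)$ is the case $\ell=1$ of \cite[Theorem 3.7]{FH}. The following version is sharp for every spectrum.

\begin{Cor}\label{cor}
Let $\sigma_N^2$ be the variance of $\m_N$. For $f\in C^2(\R)$ and $\beta>0$,
\[
|B_f(\beta)|\le\frac{\sigma_N^2}{\beta N+2}\max_{[\lambda_1,\lambda_N]}|f''|,
\]
with equality for $f(x)=x^2$.
\end{Cor}

Cauchy's determinant, with poles at the critical points of $p$, turns the law of $\tilde\lambda$ into a determinantal density whose normalizing matrix is $F$. The off-diagonal entries of $F$ are negative, and this leads to $F^{-1}\ge0$; in other words, $F$ is an M-matrix. Removing several rows needs more work, since the conditional expectation of a linear statistic is no longer a linear statistic. We introduce a larger cone of test functions, prove monotonicity in $\beta$ on this cone by using $F^{-1}\ge0$ again, and show that removing a row preserves the cone when $\beta\ge2$.

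Section \ref{sec2} recalls the corners process and completely monotone functions, and defines the cone. Section \ref{sec3} proves Theorem \ref{main2} and then Theorem \ref{main}. The approximation of the test functions \eqref{eq:test} is carried out in Appendix \ref{app}.

\section{Preliminaries}\label{sec2}
From now on $\theta=\beta/2$, and $J$ is a compact interval of positive length containing all the $\lambda_i$. We write $\Delta(y)=\prod_{a<b}(y_b-y_a)$.

\subsection{The $\beta$-corners process}\label{sec:corners}
Let $m\ge2$, and let $w=(w_1,\dots,w_m)$ have the Dirichlet distribution with density proportional to $\prod_iw_i^{\theta-1}$ on the simplex $\{w_i>0,\ \sum_iw_i=1\}$. For $x\in\R^m$ consider
\begin{equation}\label{eq:P}
P_{w,x}(z)=\sum_{i=1}^mw_i\prod_{l\ne i}(z-x_l).
\end{equation}
This is a monic polynomial of degree $m-1$, whose zeros $y_1\le\dots\le y_{m-1}$ are real and interlace with the $x_i$. If $x_1<\dots<x_m$, the zeros have the Dixon--Anderson density
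\begin{equation}\label{eq:DA}
\frac1Z\,\Delta(y)\prod_{j=1}^{m-1}\prod_{i=1}^m|y_j-x_i|^{\theta-1},\qquad x_j<y_j<x_{j+1},
\end{equation}
where $Z=\Gamma(\theta)^m\Delta(x)^{2\theta-1}/\Gamma(m\theta)$; see \cite{Anderson} or \cite[Chapter 4]{Forrester}.

The $\beta$-corners process $\lambda=\lambda^{(N)},\lambda^{(N-1)},\dots,\lambda^{(1)}$ is obtained by repeating the step $x\mapsto y$ with independent weights. For $\beta=1,2,4$ it gives the spectra of the upper left submatrices of $X_N$; see \cite{Neretin} and \cite[Section 1]{GM}.

For a continuous symmetric function $\Psi$ on $J^{m-1}$, set
\[
(T_\theta\Psi)(x)=\E[\Psi(y_1,\dots,y_{m-1})],\qquad x\in J^m.
\]
Then $T_\theta\Psi$ is continuous and symmetric, $T_\theta$ preserves pointwise inequalities, and
\begin{equation}\label{eq:iterate}
\E_\beta[\Phi(\lambda^{(k)})]=(T_\theta^{N-k}\Phi)(\lambda)
\end{equation}
for continuous symmetric $\Phi$ on $J^k$. As $\theta\to\infty$, each $w_i$ tends to $1/m$ in probability. For equal weights, \eqref{eq:P} is the derivative of $\frac1m\prod_i(z-x_i)$. By the continuity of zeros,
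\begin{equation}\label{eq:freeze}
\lim_{\beta\to\infty}\E_\beta[\Phi(\lambda^{(k)})]=\Phi(\eta^{(k)}),
\end{equation}
as in \cite[Theorem 1.2]{GM}.

\subsection{Completely monotone functions}\label{sec:CM}
A smooth function $\varphi$ on $(0,\infty)$ is completely monotone if $(-1)^\ell\varphi^{(\ell)}\ge0$ for all $\ell\ge0$. We use the following facts from \cite[Chapters 1 and 3]{SSV}.
\begin{enumerate}[\rm(i)]
\item If $V\ge0$ and $\mu$ is a nonnegative measure, then $\theta\mapsto\int e^{-\theta V}d\mu$ is completely monotone, provided it is finite for all $\theta>0$.
\item Sums, products and finite pointwise limits of completely monotone functions are completely monotone.
\item If $\varphi>0$ and $\varphi'$ is completely monotone, then $1/\varphi$ is completely monotone.
\end{enumerate}

\subsection{Symmetric polynomials and their Hessians}\label{sec:cone}
For a symmetric $C^2$ function $\Psi$ of $n$ variables, put
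\begin{equation}\label{eq:H}
H_{aa}\Psi=\partial_a^2\Psi,\qquad
H_{ab}\Psi=\partial_a\partial_b\Psi+\frac{\partial_a\Psi-\partial_b\Psi}{y_a-y_b}\quad(a\ne b).
\end{equation}
Note that $H_{ab}\Psi=H_{ba}\Psi$, and that these are polynomials if $\Psi$ is a polynomial.

\begin{Def}
Let $\cone_n$ be the set of real symmetric polynomials $\Psi$ in $n$ variables such that $H_{ab}\Psi\ge0$ on $J^n$ for all $a,b$.
\end{Def}

The operators \eqref{eq:H} compute the Hessian with respect to the characteristic polynomial. A symmetric polynomial can be written as $\Psi(y)=\hPsi(P)$, where $P(z)=\prod_a(z-y_a)$ and $\hPsi$ is a polynomial in the coefficients of $P$. The differentials $d\hPsi$ and $d^2\hPsi$ at $P$ are a linear and a bilinear form on the polynomials of degree less than $n$.

\begin{Lem}\label{lem:Hess}
If the $y_a$ are distinct and $R,\tilde R$ have degree less than $n$, then
\[
d^2\hPsi[R,\tilde R]=\sum_{a,b=1}^nH_{ab}\Psi(y)\,\frac{R(y_a)}{P'(y_a)}\,\frac{\tilde R(y_b)}{P'(y_b)} .
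\]
\end{Lem}
\begin{proof}
Let $P_a=P/(z-y_a)$, and $P_{ab}=P_a/(z-y_b)$ for $a\ne b$. The chain rule gives
\[
\partial_a\Psi=-d\hPsi[P_a],\qquad
\partial_a^2\Psi=d^2\hPsi[P_a,P_a],\qquad
\partial_a\partial_b\Psi=d^2\hPsi[P_a,P_b]+d\hPsi[P_{ab}].
\]
Since $P_a-P_b=(y_a-y_b)P_{ab}$, we get $H_{ab}\Psi=d^2\hPsi[P_a,P_b]$ for all $a,b$. It remains to insert Lagrange's formula $R=\sum_a(R(y_a)/P'(y_a))P_a$.
\end{proof}

\section{Proof of the main results}\label{sec3}

\subsection{Proof of Theorem \ref{main2}}\label{sec:proof2}
Let $n=N-1$, and assume for now that the $\lambda_i$ are distinct. Put
\[
q(z)=\frac{p'(z)}N=\prod_{a=1}^n(z-\eta_a),\qquad
\rho_j=-g_j',\qquad
C(y)=\det\left[\frac1{y_j-\eta_a}\right]_{j,a=1}^n .
\]
The function $g_j$ is absolutely continuous on $\R$ and vanishes outside $I_j$. It attains its maximum $1$ at $\eta_j$, where $1-g_j$ has a double zero. Integration by parts therefore gives
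\begin{equation}\label{eq:F2}
\int_{I_j}\rho_j(y)\,dy=0,\qquad\int_{I_j}\frac{\rho_j(y)}{y-\eta_a}\,dy=F_{ja}.
\end{equation}
Since $p$ has the sign $(-1)^{N-j}$ on $I_j$, we also have
\begin{equation}\label{eq:rho}
\rho_j(y)=c_j\,q(y)|p(y)|^{\theta-1}\quad(y\in I_j),\qquad
c_j=(-1)^{n-j}\theta N|p(\eta_j)|^{-\theta}.
\end{equation}

\begin{Lem}\label{lem:density}
We have $\det F\ne0$, and the density of $\tilde\lambda$ on $I_1\times\dots\times I_n$ is
\begin{equation}\label{eq:density}
\frac1Z\,\Delta(y)\prod_{j=1}^n|p(y_j)|^{\theta-1}=\frac{C(y)}{\det F}\prod_{j=1}^n\rho_j(y_j).
\end{equation}
\end{Lem}
\begin{proof}
Cauchy's formula reads $C(y)=\pm\Delta(\eta)\Delta(y)/\prod_jq(y_j)$, with a sign depending only on $n$. By \eqref{eq:rho}, the function $C(y)\prod_j\rho_j(y_j)$ is thus a nonzero constant multiple of the probability density \eqref{eq:DA}. Integrating the determinant row by row and using \eqref{eq:F2}, we find that this constant is $\det F$.
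\end{proof}

\begin{Lem}\label{lem:M}
Every entry of $F^{-1}$ is a completely monotone function of $\theta$, and in particular is nonnegative.
\end{Lem}
\begin{proof}
On $I_j$ we have $g_j=e^{-\theta V_j}$ with $V_j=\log|p(\eta_j)/p|\ge0$. By \eqref{eq:F}, $F_{jj}$ is positive, and the functions
\[
\frac{dF_{jj}}{d\theta}=\int_{I_j}\frac{V_j(y)e^{-\theta V_j(y)}}{(y-\eta_j)^2}\,dy,\qquad
-F_{ja}=\int_{I_j}\frac{e^{-\theta V_j(y)}}{(y-\eta_a)^2}\,dy\quad(a\ne j)
\]
are completely monotone. Write $F=\diag(F_{jj})(\mathrm{Id}-K)$, so that $K_{jj}=0$ and $K_{ja}=-F_{ja}/F_{jj}$ for $a\ne j$. By Section \ref{sec:CM}, the functions $1/F_{jj}$ and $K_{ja}$ are completely monotone. Moreover, $K\to0$ as $\theta\to\infty$.

By the Perron--Frobenius theorem, the spectral radius of $K$ is an eigenvalue of $K$. It never equals $1$, because $\det F\ne0$. It is continuous in $\theta$ and tends to $0$ as $\theta\to\infty$, so it is less than $1$ for every $\theta>0$. Hence
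\[
F^{-1}=\sum_{\ell=0}^\infty K^\ell\diag(1/F_{jj}),
\]
and every entry of every term is completely monotone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
We compute one-point averages as for any biorthogonal ensemble \cite{Borodin}. Integrating $f(y_j)$ against \eqref{eq:density} changes only the $j$-th row of $F$, and expansion along this row yields
\[
\E_\beta[f(\tilde\lambda_j)]=\sum_{a=1}^n(F^{-1})_{aj}\int_{I_j}\frac{f(y)}{y-\eta_a}\,\rho_j(y)\,dy.
\]
On the other hand, $\sum_j(F^{-1})_{aj}F_{ja}=1$ and \eqref{eq:F2} give
\[
f(\eta_a)=\sum_{j=1}^n(F^{-1})_{aj}\int_{I_j}\frac{f(\eta_a)}{y-\eta_a}\,\rho_j(y)\,dy.
\]
Sum the first identity over $j$ and the second over $a$, and subtract. The result is
\[
B_f(\beta)=\sum_{j,a=1}^n(F^{-1})_{aj}\int_{I_j}f_a(y)\rho_j(y)\,dy .
\]
Here $f_a$ is bounded and monotone on $I_j$, and $g_j$ vanishes at the endpoints. Integration by parts proves \eqref{eq:formula}.

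The measure $df_a$ does not depend on $\theta$, so $\int_{I_j}g_j\,df_a=\int_{I_j}e^{-\theta V_j}df_a$ is completely monotone. By Lemma \ref{lem:M}, so is $B_f$. For fixed $\beta$ the bias is continuous in $\lambda$, so complete monotonicity extends to repeated eigenvalues by a pointwise limit. For the last assertion, take $f(x)=\max(x-\lambda_i,0)$ and use interlacing.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Expanding $P_{w,\lambda}(z)/p(z)=\sum_iw_i/(z-\lambda_i)$ at infinity gives
\[
\sum_j\tilde\lambda_j^2=\sum_i\lambda_i^2-2\sum_iw_i\lambda_i^2+\Bigl(\sum_iw_i\lambda_i\Bigr)^2 .
\]
The same formula with $w_i=1/N$ gives $\sum_j\eta_j^2$. Therefore $B_{x^2}(\beta)$ is the variance of $\sum_iw_i\lambda_i$, which is $\sigma_N^2/(N\theta+1)$. Let $M=\max_{[\lambda_1,\lambda_N]}|f''|$. On $[\lambda_1,\lambda_N]$ the two functions $Mx^2/2\pm f$ agree with convex functions on $\R$, so their biases are nonnegative. Thus $|B_f|\le(M/2)B_{x^2}$.
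\end{proof}

\begin{Exam}
Let $\lambda=(-1,0,1)$, so that $\eta_2=1/\sqrt3=0.5773\ldots$ Let $\mu$ be the mean of the probability density proportional to $(y-y^3)^{\theta-1}$ on $(0,1)$. The second moment of this density is $1/3$, and \eqref{eq:DA} gives
\[
\E_\beta[\tilde\lambda_2]=\frac12\Bigl(\mu+\frac1{3\mu}\Bigr).
\]
For $\beta=1,2,4$ the values are $0.5932\ldots$, $\frac7{12}=0.5833\ldots$ and $\frac{139}{240}=0.5791\ldots$
\end{Exam}

\subsection{Proof of Theorem \ref{main}}
The main step extends the monotonicity from linear statistics to the whole cone.

\begin{Prop}\label{prop:mono}
Let $n\ge1$, $\Psi\in\cone_n$ and $0<\theta\le\theta'$. Then $T_\theta\Psi\ge T_{\theta'}\Psi$ on $J^{n+1}$.
\end{Prop}

\begin{proof}
By symmetry and continuity, it suffices to consider a point $\lambda_1<\dots<\lambda_N$ of $J^N$, where $N=n+1$. We keep the notation of Section \ref{sec:proof2} and show that the derivative of $(T_\theta\Psi)(\lambda)$ is nonpositive at any given $\theta$. After subtracting a constant from $\Psi$, we may assume that $(T_\theta\Psi)(\lambda)=0$ at this value of $\theta$.

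\medskip\noindent
{\bf (i) Differentiation in $\theta$.}
For a fixed index $j$ let $y'=(y_a)_{a\ne j}$, and let $(t,y')$ be the vector with $t$ inserted in the $j$-th place. Put
\[
d\nu_j(y')=\frac1{\det F}\prod_{a\ne j}\rho_a(y_a)\,dy_a,\qquad y'\in\prod_{a\ne j}I_a .
\]
By \eqref{eq:rho}, the integral of $\Psi$ against the right-hand side of \eqref{eq:density} may be differentiated under the integral sign. The derivative of $\det F$ contributes nothing, because $\Psi$ is centered. Hence
\[
\frac d{d\theta}(T_\theta\Psi)(\lambda)
=-\sum_{j=1}^n\int\!\!\int_{I_j}(\Psi C)(t,y')\,\dot g_j'(t)\,dt\,d\nu_j(y'),
\]
where $\dot g_j=\partial_\theta g_j=-V_je^{-\theta V_j}\le0$. The function $\dot g_j$ vanishes at the endpoints of $I_j$ and has a double zero at $\eta_j$. The only singularity of $t\mapsto(\Psi C)(t,y')$ on the closure of $I_j$ is at most a simple pole at $\eta_j$. We may therefore integrate by parts and apply Fubini's theorem:
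\[
\frac d{d\theta}(T_\theta\Psi)(\lambda)=\sum_{j=1}^n\int_{I_j}\dot g_j(t)\Lambda_j(t)\,dt,\qquad
\Lambda_j(t)=\int\partial_j(\Psi C)(t,y')\,d\nu_j(y').
\]
It remains to prove that $\Lambda_j(t)\ge0$. Fix $j$ and $t\in I_j\setminus\{\eta_j\}$.

\medskip\noindent
{\bf (ii) Replacing the derivative by integrals.}
Let $R(s)=b_0+\sum_ab_a/(s-\eta_a)$. By \eqref{eq:F2} we have $\int_{I_l}R\rho_l=\sum_aF_{la}b_a$. Solving for the $b_a$ gives
\begin{equation}\label{eq:quadrature}
R'(t)=-\sum_{l=1}^n\kappa_l\int_{I_l}R(s)\rho_l(s)\,ds,\qquad
\kappa_l=\sum_{a=1}^n\frac{(F^{-1})_{al}}{(t-\eta_a)^2},
\end{equation}
and $\kappa_l\ge0$ by Lemma \ref{lem:M}. Consider the tangent line
\[
L(s,y')=\Psi(t,y')+(s-t)\,\partial_j\Psi(t,y').
\]
The function $R(s)=L(s,y')C(s,y')$ is of the above form, and $R'(t)=\partial_j(\Psi C)(t,y')$. Consequently
\[
\Lambda_j(t)=-\sum_{l=1}^n\kappa_lA_l,\qquad
A_l=\int\!\!\int_{I_l}L(s,y')C(s,y')\rho_l(s)\,ds\,d\nu_j(y').
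\]
We show that every $A_l$ is nonpositive. By Lemma \ref{lem:density}, $A_j$ is the expectation of $L(\tilde\lambda)$. Since $H_{jj}\Psi\ge0$, we have $L\le\Psi$ on $J^n$, and so $A_j\le(T_\theta\Psi)(\lambda)=0$.

\medskip\noindent
{\bf (iii) The terms with $l\ne j$.}
Now two integration variables, $s$ and $u:=y_l$, run over the same interval $I_l$. Fix all the other variables. By Cauchy's formula, \eqref{eq:rho} and \eqref{eq:density}, the weight multiplying $L$ in $A_l$ is the integrable function
\[
\Omega(s,u)=\frac{c_l}{c_jZ}\,\Delta(s,y')\,|p(s)|^{\theta-1}\prod_{a\ne j}|p(y_a)|^{\theta-1}.
\]
It is antisymmetric in $(s,u)$. The ratio $c_l/c_j$ has the sign $(-1)^{l-j}$. In $\Delta(s,y')$, the factor involving both $s$ and $u$ is $u-s$ if $l>j$ and $s-u$ if $l<j$. Exactly $|l-j|-1$ of the other factors are negative, namely those which pair $s$ with a variable whose index lies strictly between $j$ and $l$. Since $u-t$ has the sign of $l-j$, in both cases
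\begin{equation}\label{eq:sign}
\sgn\Omega(s,u)=\sgn\bigl((s-u)(u-t)\bigr).
\end{equation}

Write $\Psi\langle v\rangle$ for the value of $\Psi$ at $y_j=t$, $y_l=v$, and similarly for its derivatives. By antisymmetry, the integral of $\Omega L$ over $I_l\times I_l$ equals $-\frac12\iint\Omega\,W\,ds\,du$, where
\[
W(s,u)=\Psi\langle s\rangle+(u-t)\,\partial_j\Psi\langle s\rangle
-\Psi\langle u\rangle-(s-t)\,\partial_j\Psi\langle u\rangle .
\]
This is the increment, from $v=u$ to $v=s$, of the function
\[
v\longmapsto\Psi\langle v\rangle+
\frac{(u-t)(s-t)\,\partial_j\Psi\langle v\rangle+(s-v)(v-u)\,\partial_l\Psi\langle v\rangle}{v-t}.
\]
We differentiate it with the help of
\[
\frac d{dv}\,\frac{(s-v)(v-u)}{v-t}=-1+\frac{(u-t)(s-t)}{(v-t)^2},
\]
and obtain
\begin{equation}\label{eq:W}
W(s,u)=\int_u^s\frac{(u-t)(s-t)\,H_{jl}\Psi\langle v\rangle+(s-v)(v-u)\,H_{ll}\Psi\langle v\rangle}{v-t}\,dv .
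\end{equation}
The points $s,u,v$ lie on the same side of $t$, and $v$ lies between $u$ and $s$. As $\Psi\in\cone_n$, the numerator in \eqref{eq:W} is nonnegative. Hence $(s-u)(u-t)W\ge0$, and \eqref{eq:sign} gives $\Omega W\ge0$. Integrating over the other variables yields $A_l\le0$.
\end{proof}

The next proposition is the only place where $\beta'\ge2$ is needed.

\begin{Prop}\label{prop:cone}
If $n\ge1$ and $\theta\ge1$, then $T_\theta\cone_n\subset\cone_{n+1}$.
\end{Prop}

\begin{proof}
Let $\Psi\in\cone_n$ and $\Phi=T_\theta\Psi$. Then $\Phi(x)=\E[\hPsi(P)]$ with $P=P_{w,x}$, so $\Phi$ is a symmetric polynomial. By symmetry and continuity, it suffices to prove $H_{11}\Phi(x)\ge0$ and $H_{12}\Phi(x)\ge0$ when $x\in J^{n+1}$ has distinct coordinates, in any order. Put
\[
S=\prod_{i\ge3}(z-x_i),\qquad Q=\sum_{i\ge3}\frac{w_iS}{z-x_i},
\]
so that $P=w_1(z-x_2)S+w_2(z-x_1)S+(z-x_1)(z-x_2)Q$. Then
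\[
R_1:=-\partial_{x_1}P=w_2S+(z-x_2)Q,\qquad R_2:=-\partial_{x_2}P=w_1S+(z-x_1)Q .
\]
We have $\partial_{x_1}^2P=0$, $\partial_{x_1}\partial_{x_2}P=Q$ and $R_2-R_1=(w_1-w_2)S-(x_1-x_2)Q$. With all differentials taken at $P$, it follows that
\begin{equation}\label{eq:H11}
H_{11}\Phi=\E\bigl[d^2\hPsi[R_1,R_1]\bigr],\qquad
H_{12}\Phi=\E\Bigl[d^2\hPsi[R_1,R_2]+\frac{w_1-w_2}{x_1-x_2}\,d\hPsi[S]\Bigr].
\end{equation}

Condition on $(w_i)_{i\ge3}$. Then $w_1+w_2$ is fixed, the density of $w_1$ is proportional to $(w_1w_2)^{\theta-1}$, and
\[
\frac d{dw_1}(w_1w_2)^\theta=-\theta(w_1-w_2)(w_1w_2)^{\theta-1},\qquad\frac{dP}{dw_1}=(x_1-x_2)S.
\]
Integration by parts in $w_1$ produces no boundary terms, and gives
\begin{equation}\label{eq:H12}
H_{12}\Phi=\E\Bigl[d^2\hPsi[R_1,R_2]+\frac{w_1w_2}\theta\,d^2\hPsi[S,S]\Bigr].
\end{equation}

The zeros $y_a$ of $P$ are simple and differ from all the $x_i$. Set
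\[
u_a=\frac{R_1(y_a)}{P'(y_a)},\qquad v_a=\frac{R_2(y_a)}{P'(y_a)},\qquad
s_a=\sqrt{w_1w_2}\,\frac{S(y_a)}{P'(y_a)} .
\]
Differentiating the equation $P(y_a)=0$, and its equivalent form $\sum_iw_i/(y_a-x_i)=0$, shows that
\[
u_a=\frac{\partial y_a}{\partial x_1}=\frac{w_1(y_a-x_1)^{-2}}{\sum_iw_i(y_a-x_i)^{-2}}>0 .
\]
In the same way $v_a>0$. Evaluating the identities
\[
P=w_1(z-x_2)S+(z-x_1)R_1=w_2(z-x_1)S+(z-x_2)R_2
\]
at $y_a$ gives $u_av_a=s_a^2$. By Lemma \ref{lem:Hess}, formulas \eqref{eq:H11} and \eqref{eq:H12} become
\begin{align*}
H_{11}\Phi&=\E\Bigl[\sum_{a,b}H_{ab}\Psi(y)\,u_au_b\Bigr],\\
H_{12}\Phi&=\E\Bigl[\sum_{a,b}H_{ab}\Psi(y)\Bigl(\frac{u_av_b+u_bv_a}2+\frac{s_as_b}\theta\Bigr)\Bigr].
\end{align*}
Both are nonnegative, since $\theta\ge1$ and $\frac12(u_av_b+u_bv_a)\ge\sqrt{u_av_au_bv_b}=|s_as_b|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\theta'=\beta'/2$, and first let $\Phi\in\cone_k$. By \eqref{eq:iterate}, the inequality in \eqref{eq:compare} for $k=N-1$ is Proposition \ref{prop:mono}. Suppose next that $\theta'\ge1$. Then $T_{\theta'}^\ell\Phi\in\cone_{k+\ell}$ for all $\ell\ge0$, by Proposition \ref{prop:cone}. If $T_\theta^\ell\Phi\ge T_{\theta'}^\ell\Phi$ on $J^{k+\ell}$, then
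\[
T_\theta^{\ell+1}\Phi\ge T_\theta T_{\theta'}^\ell\Phi\ge T_{\theta'}^{\ell+1}\Phi
\qquad\text{on }J^{k+\ell+1},
\]
where the second inequality is Proposition \ref{prop:mono}. Induction up to $\ell=N-k$ proves the inequality in \eqref{eq:compare}. For arbitrary $\beta>0$, letting $\beta'\to\infty$ and using \eqref{eq:freeze} proves the inequality in \eqref{eq:lower}.

Both inequalities pass to uniform limits on $J^k$. By Proposition \ref{prop:examples}, they therefore hold for the functions \eqref{eq:test}. Finally, $\lambda^{(k)}$ is ordered, so $\E_\beta[\Sigma_r(\lambda^{(k)})]=\Sigma_r(\E_\beta[\lambda^{(k)}])$. The choice $h(x)=x$ gives the inequalities between partial sums required for majorization, and $f(x)=\pm x$ gives the equality of the total sums.
\end{proof}

\appendix
\section{Appendix}\label{app}
Let $\overline{\cone}_k$ be the closure of $\cone_k$ under uniform convergence on $J^k$. The proof above establishes the inequalities of Theorem \ref{main} for every $\Phi\in\overline{\cone}_k$. We now identify some members of this set.

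\begin{Prop}\label{prop:smooth}
Let $\Phi\in C^2(\R^k)$ be symmetric. If $H_{ab}\Phi\ge0$ for all $a,b$ at the points of $J^k$ with distinct coordinates, then $\Phi\in\overline{\cone}_k$.
\end{Prop}
\begin{proof}
Let $y^*$ be obtained from $y$ by exchanging $y_a$ and $y_b$. Every symmetric $C^2$ function $\Psi$ satisfies $\partial_b\Psi(y)=(\partial_a\Psi)(y^*)$, and hence
\[
\frac{\partial_a\Psi(y)-\partial_b\Psi(y)}{y_a-y_b}
=\int_0^1(\partial_a^2\Psi-\partial_a\partial_b\Psi)\bigl(sy+(1-s)y^*\bigr)\,ds.
\]
Thus $|H_{ab}\Psi|\le3\|\Psi\|_{C^2(J^k)}$ on $J^k$. Given $\epsilon>0$, choose a polynomial $\Phi_\epsilon$ with $\|\Phi_\epsilon-\Phi\|_{C^2(J^k)}\le\epsilon$. After averaging over permutations, we may take it symmetric. Then $H_{ab}\Phi_\epsilon\ge-3\epsilon$ on $J^k$. Since $H_{ab}(\sum_jy_j^2)=2$ for all $a,b$, the polynomial $\Phi_\epsilon+2\epsilon\sum_jy_j^2$ belongs to $\cone_k$. It converges uniformly to $\Phi$ as $\epsilon\to0$.
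\end{proof}

\begin{Prop}\label{prop:examples}
The functions \eqref{eq:test} belong to $\overline{\cone}_k$.
\end{Prop}
\begin{proof}
By mollification we may assume that $f$ and $h$ are smooth. For $\Phi=\sum_jf(y_j)$ we have
\[
H_{aa}\Phi=f''(y_a)\ge0,\qquad H_{ab}\Phi=\frac{f'(y_a)-f'(y_b)}{y_a-y_b}\ge0\quad(a\ne b),
\]
so Proposition \ref{prop:smooth} applies.

For the second family, let
\[
G(y)=\log\sum_{A\subset\{1,\dots,k\},\ |A|=r}\exp\Bigl(\sum_{a\in A}y_a\Bigr),
\]
and let $A$ be a random $r$-element set with probabilities proportional to the summands. Then $\partial_aG=\PP[a\in A]\ge0$, and $\partial_a\partial_bG$ is the covariance of $1_{\{a\in A\}}$ and $1_{\{b\in A\}}$. In particular $H_{aa}G\ge0$. For $a\ne b$ put
\[
u=\PP[a\in A,\ b\notin A],\qquad v=\PP[a\notin A,\ b\in A],\qquad d=y_a-y_b .
\]
The covariance equals $\PP[a,b\in A]\,\PP[a,b\notin A]-uv$, and $u=e^dv$. Therefore, for $d\ne0$,
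\[
H_{ab}G\ge-uv+\frac{u-v}d=-uv+\sqrt{uv}\,\frac{\sinh(d/2)}{d/2}\ge0 .
\]
The functions $G_\epsilon(y)=\epsilon G(y/\epsilon)$ also satisfy $\partial_aG_\epsilon\ge0$ and $H_{ab}G_\epsilon\ge0$. Hence
\[
H_{ab}(h\circ G_\epsilon)=h'(G_\epsilon)\,H_{ab}G_\epsilon+h''(G_\epsilon)\,\partial_aG_\epsilon\,\partial_bG_\epsilon\ge0,
\]
and $h\circ G_\epsilon\in\overline{\cone}_k$ by Proposition \ref{prop:smooth}. Since $0\le G_\epsilon-\Sigma_r\le\epsilon\log\binom kr$, letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
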